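# Operator-Norm Instability and Finite-Sample Limits of Linear Recursive Feature Machines on Anisotropic Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear recursive feature machines alternate a ridge fit with a reweighting of the features, and converge to a smoothed trace-norm estimator. For isotropic inputs and a teacher of rank $r$, Cheng, Kiani, Lu and Radhakrishnan proved that a small error $\Delta$ in the moments moves the iterates by $O(\sqrt r\,\Delta)$ in operator norm. They asked what happens for other covariances. Here we show that a power of the rank is then unavoidable, already for the limit. For every condition number $\kappa>1$ and every
$$\alpha<\frac1\pi\arcsin\Big[\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^2\Big],$$
we construct teachers at distance $O(r^{-\alpha})$ whose learned features are a constant apart. The ridge and smoothing parameters do not depend on $r$. The threshold tends to $1/2$ as $\kappa\to\infty$. Conversely, for each fixed $\kappa$ the limit satisfies a bound with exponent strictly below $1/2$. Gaussian label noise produces the harmful perturbation: with $p\ge r^2$ outputs, the algorithm can need $\Omega(r^\alpha p)$ samples, although $O(p)$ samples estimate its moments.

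## 1 Introduction

Recursive feature machines (RFMs) learn a representation by repeatedly fitting a predictor and emphasizing the input directions to which it is sensitive (Radhakrishnan et al., 2024). Their linear version, lin-RFM, is a form of iteratively reweighted least squares (IRLS) (Radhakrishnan et al., 2025). It is simple enough to ask precisely how the learned features depend on the data.

Cheng et al. (2026) studied this question in multi-output regression with isotropic inputs. They measure error in operator norm, which controls every feature direction at once. A moment error $\Delta\le c/\sqrt r$ moves their entire trajectory by at most $C\sqrt r\,\Delta$. The rank $r$ enters through a conversion between two matrix norms, and their main statements take it to be bounded. Their first open problem asks for bounds that account for a general covariance and its alignment with the teacher.

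It is natural to hope that a general bound would depend on the condition number and not on the rank. The hope is strongest for the limit of the recursion, which minimizes a smooth, strongly convex objective and is Lipschitz in Frobenius norm. We consider three questions:

1. **Necessity of the rank factor:** *Is the limit stable in operator norm, uniformly in the rank, when the covariance is well conditioned?*
2. **Role of the condition number:** *If not, which power of the rank is needed?*
3. **Sample complexity:** *Does ordinary sampling noise trigger the instability?*

**Main contributions.** Let $\kappa$ bound the condition number of the input covariance.

1. **Necessity of the rank factor.** Theorem 2 gives an explicit exponent $\alpha(\kappa)$, positive for every $\kappa>1$. For each $\alpha<\alpha(\kappa)$ and each sufficiently small smoothing parameter, a perturbation of size $O(r^{-\alpha})$ can move the limit by a constant. Since $\alpha(\kappa)\to1/2$, no extension of the isotropic theorem to all condition numbers can replace $\sqrt r$ by a smaller power.
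2. **Role of the condition number.** Theorem 3 bounds the movement of the limit by $Cr^{\beta(\kappa)}\Delta$, where $\beta(\kappa)<1/2$ and $\beta(\kappa)=O(\kappa-1)$. The optimal exponent for the limit therefore lies strictly between $0$ and $1/2$. It tends to these two values as $\kappa\to1$ and $\kappa\to\infty$, respectively.
3. **Sample complexity.** Corollary 4 shows that the second-order bias of Gaussian noise is exactly the perturbation in our example. With many outputs, the worst-case number of samples needed per output lies between orders $r^\alpha$ and $r^{\beta(\kappa)}$.

We do not claim that a rank factor is needed for exactly isotropic inputs, and our two exponents do not coincide at fixed $\kappa$.

**Relation to adjacent theory.** Convergence of penalized matrix IRLS is due to Lai et al. (2013). Kümmerle et al. (2026) show that one-sided IRLS can have a dimension-dependent convergence rate. Vansover-Hager et al. (2026) show that mirror descent can amplify perturbations along its path. Our example concerns the minimizer, so it applies to every solver. For trace-norm regression, Negahban and Wainwright (2011) give Frobenius-norm error bounds, and Nghia (2024) characterizes Lipschitz stability in fixed dimension.

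For isotropic inputs the estimator applies a Lipschitz function to singular values. Such maps need not be operator Lipschitz (Kato, 1973; Davies, 1988), but the loss is at most logarithmic in the dimension (Potapov and Sukochev, 2011; Caspers et al., 2014). We know of no earlier polynomial lower bound for a well-conditioned design.

Several of our ideas come from analysis. Magajna (2013) showed that in infinite dimensions a map $X\mapsto\sum_iA_iXB_i$ with positive coefficients can have spectrum off the positive half-line. The linearized endpoint equation can be put in this form, and his result suggested that an example should exist. Our basic block uses slowly varying weighted shifts (Berg, 1975) and the sector maps that are extremal for the Riesz projection (Hollenbeck and Verbitsky, 2000). Our upper bound adapts the perturbation argument of Meyers (1963) for elliptic equations.

**Organization.** Section 2 fixes notation, and Section 3 derives an equation for the limit. Section 4 states the lower and upper bounds, and Section 5 gives their statistical consequences. Complete proofs are in the supplement.

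## 2 Regularized lin-RFM

The algorithm sees the data through a positive definite moment $S\in\mathbb R^{d\times d}$ and a cross-moment $K\in\mathbb R^{p\times d}$. Given $\lambda,\epsilon>0$, it starts from $B_0=I$ and iterates
$$F_t=K(S+\lambda B_t^{-2})^{-1},\qquad B_{t+1}=(F_t^\top F_t+\epsilon I)^{1/4}.\tag{1}$$
Here $F_t$ is the predictor and $B_t$ is the feature matrix.

In the teacher model $y=Ex+\xi$, with $\mathbb E[xx^\top]=\Sigma$ and $\mathbb E[\xi\mid x]=0$, the population moments are $(\Sigma,E\Sigma)$. The empirical moments are $S_n=\frac1n\sum_ix_ix_i^\top$ and $K_n=\frac1n\sum_iy_ix_i^\top$.

Let $\mathcal C_\kappa$ be the class of self-adjoint matrices with spectrum in $[\kappa^{-1/2},\kappa^{1/2}]$. Scaling $(S,K,\lambda)$ by a common factor leaves (1) unchanged, so this normalization covers every covariance of condition number at most $\kappa$. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_s$ for the Schatten norm. We also put $\{X,Y\}=XY+YX$ and $[X,Y]=XY-YX$.

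## 3 An explicit equation for the endpoint

The iterates $F_t$ converge to the unique minimizer $F_\star=F_\star(S,K)$ of
$$\tfrac12\operatorname{tr}(FSF^\top)-\operatorname{tr}(KF^\top)+\lambda\operatorname{tr}\big((F^\top F+\epsilon I)^{1/2}\big),\tag{2}$$
and $B_t$ converges to $B_\star=(F_\star^\top F_\star+\epsilon I)^{1/4}$ (Lai et al., 2013; Cheng et al., 2026, Section 3). The minimizer is characterized by
$$FS+\mathcal W(F)=K,\qquad \mathcal W(F):=\lambda F(F^\top F+\epsilon I)^{-1/2}.\tag{3}$$

**Proposition 1 (Endpoint equation).** *The matrix $H=B_\star^2$ is the unique positive definite solution of*
$$K^\top K=\Psi_S(H):=(\lambda I+SH)(I-\epsilon H^{-2})(\lambda I+HS).\tag{4}$$
*In particular, $B_\star$ depends on $K$ only through $K^\top K$.*

*Proof.* For $H\succ0$, put $F=K(S+\lambda H^{-1})^{-1}=K(\lambda I+HS)^{-1}H$. Then (4) is equivalent to $F^\top F+\epsilon I=H^2$. If this holds, $F$ solves (3), so $H=B_\star^2$. Conversely, if $H=B_\star^2$, then (3) gives $F=F_\star$, and (4) follows. ∎

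We can therefore choose the learned features first and read off a teacher that produces them. We will also use the standard bounds
$$\|F_\star\|\le\|K\|\,\|S^{-1}\|,\qquad \|X^{1/2}-Y^{1/2}\|\le\min\Big\{\frac{\|X-Y\|}{2\sqrt a},\ \|X-Y\|^{1/2}\Big\},\tag{5}$$
where $X,Y\succeq aI\succ0$.

## 4 Rank dependence of the endpoint

For $\kappa>1$, define
$$q(\kappa):=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \alpha(\kappa):=\frac1\pi\arcsin\big(q(\kappa)^2\big).$$
Then $\alpha(\kappa)\sim(\kappa-1)^2/(16\pi)$ as $\kappa\to1$, and $\frac12-\alpha(\kappa)\sim\frac{2\sqrt2}{\pi}\kappa^{-1/4}$ as $\kappa\to\infty$.

**Theorem 2 (Polynomial instability).** *Fix $\kappa>1$, $0<\alpha<\alpha(\kappa)$ and $\lambda>0$. There are $\epsilon_0,c,C>0$, depending only on $(\kappa,\alpha,\lambda)$, with the following property. Let $0<\epsilon\le\epsilon_0$, let $r\in\mathbb N$, and let $Cr^{-\alpha}\le\gamma\le c$. Then there are real $r\times r$ matrices $\Sigma\in\mathcal C_\kappa$ and $K,K'$, the latter two with singular values in $[\lambda/2,2\lambda]$, such that*
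$$K'^\top K'=K^\top K+\gamma\Sigma,\qquad \|K'-K\|\le C\gamma,\tag{6}$$
*and yet*
$$\|B_\star(\Sigma,K')-B_\star(\Sigma,K)\|\ge c,\qquad \|F_\star(\Sigma,K')-F_\star(\Sigma,K)\|\ge c.$$

Take $\gamma=Cr^{-\alpha}$. The teachers $K\Sigma^{-1}$ and $K'\Sigma^{-1}$ have bounded norm and are $O(r^{-\alpha})$ apart. Thus the limit has no rank-free modulus of continuity of any kind. The same separation holds for the supremum over the trajectory. Padding the teachers with zeros gives any ambient dimension $d\ge r$.

**Theorem 3 (An exponent below one half).** *For every $\kappa>1$ there is $\beta(\kappa)<1/2$, at most an absolute constant times $\kappa-1$, with the following property. For every $M$ there are $c,C>0$, depending only on $(\kappa,M)$. Suppose that $\Sigma\in\mathcal C_\kappa$, that $\|K\|\le M$ and $\operatorname{rank}K\le r$ with $r\ge1$, and that*
$$\Delta:=\|S-\Sigma\|+\|K'-K\|\le c.$$
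*Then, for all $\lambda,\epsilon>0$,*
$$\|F_\star(S,K')-F_\star(\Sigma,K)\|+\epsilon^{3/4}\|B_\star(S,K')-B_\star(\Sigma,K)\|\le Cr^{\beta(\kappa)}\Delta.$$

The perturbation in Theorem 3 may have full rank.

**Remark (The unsmoothed trace norm).** The constants for $F_\star$ in both theorems are uniform as $\epsilon\downarrow0$. By strong convexity, the minimizer of (2) is continuous in $(S,K,\epsilon)$ up to $\epsilon=0$. Compactness in fixed dimension therefore gives both statements about $F_\star$ for ordinary trace-norm regularized regression.

**From non-normal matrices to instability.** We outline the construction for $\lambda=1$. When $H$ is small, (4) is approximately
$$\{S,H\}-\epsilon H^{-2}=K^\top K-I.$$
Split the inputs into directions of higher and lower weight. Rotating one group into the other changes $H$ by an off-diagonal block $Q\succ0$. It changes $\epsilon H^{-2}$ by a block $L=-V^{-1}QU^2$, where $V,U\succ0$ are ours to choose. So the only constraint is that $LQ$ be similar to a negative definite matrix.

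On the other hand, a covariance in $\mathcal C_\kappa$ can balance this rotation, with no change of teacher, when $LQ$ is diagonal with entries in the sector $|\arg\zeta|\le\pi\alpha(\kappa)$. Non-normal matrices nearly meet both requirements. A matrix with negative eigenvalues can be arbitrarily close to a diagonal matrix whose entries are bounded or lie in the sector, with about one in $m$ of size $m^{2\alpha}$.

Bounded forcing in about $m$ directions thus produces a response of size $m^\alpha$ in one direction. We stack copies of this block so that the large responses at each level force the level above. The same finite block is used at every level, so $\epsilon$ need not shrink with $r$. Appendix A gives the proof.

## 5 Finite-sample consequences

Let $x_i\sim N(0,\Sigma)$ and $\xi_i\sim N(0,\sigma^2I_p)$ be independent. Call $(\Sigma,E)$ *admissible* if $\Sigma\in\mathcal C_\kappa$ and all $d$ singular values of $E\Sigma\in\mathbb R^{p\times d}$ lie in $[\lambda/2,2\lambda]$. The teacher then has rank $r=d$. Write $B_\star=B_\star(S_n,K_n)$ and $\bar B_\star=B_\star(\Sigma,E\Sigma)$.

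**Corollary 4 (Gaussian sample complexity).** *Fix $\kappa,\alpha,\lambda,\epsilon$ as in Theorem 2, and fix $\sigma>0$. There are $c,C>0$, depending only on these parameters, such that the following hold whenever $p\ge d^2$ and $n\ge Cp$.*

1. *For every admissible pair, with probability at least $1-6e^{-d}$,*
$$\|B_\star-\bar B_\star\|\le C\Big(\sqrt{\frac pn}+d^{\beta(\kappa)}\,\frac pn\Big).$$
2. *If $n\le c\,d^\alpha p$, there is an admissible pair for which $\|B_\star-\bar B_\star\|\ge c$ with probability at least $1-6e^{-d}$.*

At $n\asymp d^\alpha p$ the moment error is of order $\sqrt{p/n}\to0$, while the feature error stays constant. The cause is that noise adds about $(\sigma^2p/n)\Sigma$ to $K^\top K$, which is the perturbation (6).

**Remark (Square teachers).** Part 2 has a version with $p$ inputs, $p$ outputs and rank $d$. Pad $E$ with zero columns and toss a fair coin for each sample.

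- On heads, draw $(x,\xi)$ as above, multiply both by $\sqrt2$, and pad $x$ with zeros.
- On tails, take $\xi=0$ and $x=(0,\sqrt2z)$ with $z\sim N(0,I_{p-d})$.

The data are sub-Gaussian, the input covariance is $\Sigma\oplus I\in\mathcal C_\kappa$, and $\mathbb E[\xi\mid x]=0$. The noise is no longer independent of $x$. The recursion splits into two blocks. Given the number $n_1$ of heads, the first block has moments $(2n_1/n)(S_{n_1},K_{n_1})$. With probability at least $1-2e^{-d}$ we have $2n_1/n=1+O(\sqrt{d/n})$. The proof of part 2 then applies with $\gamma=2\sigma^2p/n$.

## 6 Discussion

A well-conditioned design and a smooth, strongly convex objective do not make each learned feature direction stable. Small changes spread over many directions can concentrate into a large change in a few. Three questions remain.

1. **The exact exponent.** Our exponent solves $q(\kappa)^2=\sin(\pi\alpha)$, and $1/\sin(\pi\alpha)$ is the norm of the Riesz projection on $L^{1/\alpha}$. Is $\alpha(\kappa)$ the optimal exponent for the limit?
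2. **Moderate smoothing and finite time.** Our $\epsilon_0$ depends on $(\kappa,\alpha)$ and is not explicit. Theorem 3 also concerns only the limit. We do not know the best rank exponent at a prescribed $\epsilon$, either for the limit or for the whole path.
3. **Bias correction.** Corollary 4 is a statement about the algorithm and is not a minimax bound. If $\sigma$ is known, its proof shows that running (1) on $(K_n^\top K_n-\sigma^2pS_n/n)^{1/2}$ gives feature error $O(\sqrt{p/n})$. Is there a similar correction when $p$ and $d$ are comparable?

# Supplementary proofs

## A Proofs for polynomial instability

Scaling $(K,F,H,\sqrt\epsilon)$ by $\lambda$ reduces Theorem 2 to $\lambda=1$. We work with complex matrices and pass to real ones at the end.

**Roadmap.** Section A.1 builds the non-normal block. Section A.2 solves the linearized equation on one or two indices, and Section A.3 assembles these solutions. Section A.4 shows that a small residual can be absorbed by changing the covariance. Section A.5 uses this to solve (4) exactly.

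Fix $1<\kappa_1<\kappa$ and $\alpha_1$ with $\alpha<\alpha_1<\alpha(\kappa_1)$. Put $\phi=\pi\alpha(\kappa_1)$ and $\chi=(\kappa_1^{1/2}+\kappa_1^{-1/2})/2$, so that
$$\sin\phi=\frac{\chi-1}{\chi+1},\qquad \cos\phi=\frac{2\sqrt\chi}{\chi+1}.$$
Define the sector
$$\mathcal S:=\{\zeta\in\mathbb C:\ |\arg\zeta|\le\phi,\ |\zeta|\ge1/3\}.$$
Since $\pi\alpha_1<\phi$, there is $R\ge2$ such that $|\arg(\zeta+2)|\le\pi\alpha_1$ and $|\zeta|>R$ together imply $\zeta\in\mathcal S$. Choose $\eta>0$ so that every Hermitian matrix within $2\eta$ of $\mathcal C_{\kappa_1}$ lies in $\mathcal C_\kappa$.

### A.1 Almost diagonal matrices with negative spectrum

We use the theorem of Lin (1997). For every $\delta>0$ there is $\delta'>0$ such that every complex matrix $J$, of any size, with $\|J\|\le1$ and $\|[J^*,J]\|\le\delta'$ is within $\delta$ of a normal matrix.

**Lemma 5 (Basic block).** *Let $\delta>0$, and let $m$ be an integer with $m^{2\alpha_1}\ge8$. There are $\ell\in\mathbb N$, numbers $\zeta_1,\dots,\zeta_\ell\in\mathbb C$, and a matrix $N\in\mathbb C^{\ell\times\ell}$ such that:*

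1. *$N$ has distinct negative eigenvalues, and $\|N-\operatorname{diag}(\zeta_i)\|\le\delta$;*
2. *$\zeta_i+2\in\mathcal S$ and $|\zeta_i|\le m+2$ for all $i$, and $\zeta_i\in\mathcal S$ whenever $|\zeta_i|>R$;*
3. *at least $\ell/(4m)$ indices have $|\zeta_i|\ge m^{2\alpha_1}/4$.*

*Proof.* Let $J_\ell e_j=c_je_{j+1}$ be the nilpotent shift on $\mathbb C^\ell$ with weights
$$c_j=\min\{1,\ j/\sqrt\ell,\ (\ell-j)/\sqrt\ell\}.$$
The commutator $[J_\ell^*,J_\ell]=\operatorname{diag}(c_j^2-c_{j-1}^2)$ has norm at most $2/\sqrt\ell$. By Lin's theorem and a rescaling, there are normal contractions $J_\ell'$ with $\|J_\ell-J_\ell'\|\to0$.

We have $\ell^{-1}\operatorname{tr}J_\ell^*J_\ell\to1$ and $\operatorname{tr}J_\ell^k=0$ for all $k\ge1$. So every weak limit of the eigenvalue distributions of $J_\ell'$ is supported on the unit circle and has no nonconstant Fourier modes. Hence these distributions converge to the uniform measure on the circle. That measure gives the open set $\{|z-1|<1/m\}$ mass at least $1/(\pi m)$. For large $\ell$, this set therefore contains at least $\ell/(4m)$ of the eigenvalues $z_i$ of $J'_\ell$.

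Put
$$\varphi(z):=(1+1/m-z)^{-2\alpha_1}-2,\qquad \zeta_i:=\varphi(z_i).$$
On the closed unit disk, $1+1/m-z$ has real part at least $1/m$ and modulus at most $3$. Since $2\alpha_1<1$, we get $|\arg(\varphi+2)|\le\pi\alpha_1$ and $1/3\le|\varphi+2|\le m$. This proves part 2. If $|z-1|<1/m$, then $|\varphi(z)|\ge m^{2\alpha_1}/2-2\ge m^{2\alpha_1}/4$. This proves part 3.

The function $\varphi$ is analytic near the closed disk, so Cauchy's formula gives $\|\varphi(J_\ell)-\varphi(J_\ell')\|\to0$. The matrix $\varphi(J_\ell)$ is triangular with constant diagonal $\varphi(0)<0$. Perturb its diagonal slightly to distinct negative numbers, and write the result in an orthonormal eigenbasis of $J_\ell'$. For large $\ell$ this gives $N$. ∎

### A.2 Exact local solutions

A *cell* with *labels* $\zeta_1,\dots,\zeta_j$ and *load* $\nu\ge0$ is a pair of Hermitian $2j\times2j$ matrices
$$S=\begin{pmatrix}S_v&W\\W^*&S_u\end{pmatrix},\qquad Z=\begin{pmatrix}-A&Q\\Q&-\nu I\end{pmatrix},$$
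with $A\succ0$ and $Q$ positive diagonal, such that
$$S_vA+AS_v=WQ+QW^*,\qquad S_vQ+QS_u-(A+\nu I)W=\operatorname{diag}(\zeta_i)\,Q^{-1}.\tag{7}$$
Equivalently, the first block row of $\{S,Z\}$ is $(0,\ \operatorname{diag}(\zeta_i)Q^{-1})$. A direct sum of cells with a common load is a cell. For $\theta>0$, the pair $(S,\theta Z)$ is a cell with labels $\theta^2\zeta_i$ and load $\theta\nu$.

**Lemma 6 (Three cells).** *There are $\nu_0>R$ and $\Theta>\sqrt R$, depending only on $(\kappa_1,\eta,R)$, such that a cell with $S$ within $\eta$ of $\mathcal C_{\kappa_1}$ exists in each of the following cases:*

- *(a) one label $\zeta\in\mathcal S$, and any load $\nu\ge0$;*
- *(b) one label with $|\zeta|\le R$, and load $\nu\ge\nu_0$;*
- *(c) two labels with $\zeta_1\in\mathcal S$, $|\zeta_1|\ge\Theta^2$, $\zeta_2+2\in\mathcal S$, $|\zeta_2|\le R$, and load $\nu\le\nu_0$.*

*The norms of $A^{\pm1}$ and $Q^{\pm1}$ stay bounded when the labels and the load stay bounded.*

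*Proof.* *One label.* Given $a>0$, define $b>0$ and $w$ by
$$2\chi b^2=\operatorname{Re}\zeta+a(a+\nu),\qquad bw=a-\frac{i\operatorname{Im}\zeta}{a+\nu}.$$
Then $(A,Q,W,S_v,S_u)=(a,b,w,1,2\chi-1)$ solves (7). The matrix $S$ has trace $2\chi$ and determinant $2\chi-1-|w|^2$. It therefore lies in $\mathcal C_{\kappa_1}$ if $|w|^2\le2\chi-2$.

In case (a), take $a^2=|\zeta|\sqrt\chi\sin\phi$. Then
$$|w|^2=2\chi\,\frac{a^2+(\operatorname{Im}\zeta)^2/(a+\nu)^2}{\operatorname{Re}\zeta+a(a+\nu)}\le2\chi\,\frac{(\sqrt\chi+1/\sqrt\chi)\sin\phi}{\cos\phi+\sqrt\chi\sin\phi}=2\chi-2.$$
In case (b), take $a=1$. Then $|w|^2\le2\chi(1+R^2)/(\nu-R)$, which is at most $2\chi-2$ if $\nu_0$ is large. In both cases $2\chi b^2\ge a^2$, and the bounds on $a^{\pm1}$ and $b^{\pm1}$ follow.

*Two labels.* Take $(a_1,b_1,w_1)$ and $(a_2,b_2,w_2)$ from case (a), with load $\nu$ and labels $\zeta_1$ and $\zeta_2+2$. The numbers $a_2$, $b_2$ and $\varrho:=a_1/b_1$ lie in a fixed compact subset of $(0,\infty)$. Also $b_1$ is at least a constant times $\Theta$.

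For a large constant $\omega>0$, set $Q=\operatorname{diag}(b_1,b_2)$ and
$$A=\begin{pmatrix}a_1&\omega\\\omega&a_2\end{pmatrix},\qquad W=\begin{pmatrix}w_1+x_1&2/(\omega b_2)\\x_3&w_2+x_2\end{pmatrix},$$
$$S_v=\begin{pmatrix}1&s\\\bar s&1\end{pmatrix},\qquad S_u=(2\chi-1)I+\begin{pmatrix}t_1&u\\\bar u&t_2\end{pmatrix}.$$
The unknowns are $s,u,x_1,x_2,x_3\in\mathbb C$ and $t_1,t_2\in\mathbb R$. The product $A_{21}W_{12}=2/b_2$ shifts the second label from $\zeta_2+2$ to $\zeta_2$. Equations (7) become
$$\begin{aligned}
b_1\bar s+b_2\bar u&=\omega(w_1+x_1)+(a_2+\nu)x_3,\\
b_1\bar x_3+2/\omega&=2\omega+(a_1+a_2)s,\\
b_1u+b_2s&=2(a_1+\nu)/(\omega b_2)+\omega(w_2+x_2),\\
b_1\operatorname{Re}x_1&=\omega\operatorname{Re}s,\qquad b_1t_1=(a_1+\nu)x_1+\omega x_3,\\
b_2\operatorname{Re}x_2&=\omega\operatorname{Re}s,\qquad b_2t_2=(a_2+\nu)x_2.
\end{aligned}$$
This is a real-linear system of twelve equations in twelve unknowns. Divide the five displayed equations that contain $b_1$ by $b_1$. For fixed $\omega$, up to errors $O(1/\Theta)$ in the coefficients and right-hand sides, they become
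$$s=0,\qquad \bar x_3=\varrho s,\qquad u=\frac{2\varrho}{\omega b_2},\qquad \operatorname{Re}x_1=0,\qquad t_1=\varrho x_1.$$
Together with the last two equations, this limiting system has exactly one solution: $u=2\varrho/(\omega b_2)$, with every other unknown zero. Its coefficients range over a compact set, so its inverse is uniformly bounded. The exact system therefore has a solution within $O(1/\Theta)$ of this one.

Thus $S$ is within $O(1/\omega)+O_\omega(1/\Theta)$ of the direct sum of the two one-label matrices, which lies in $\mathcal C_{\kappa_1}$. Choose $\omega$ and then $\Theta$ so that this distance is at most $\eta$ and $a_1a_2\ge4\omega^2$. The last inequality gives $A\succeq\frac12\operatorname{diag}(a_1,a_2)$. ∎

### A.3 Assembly across scales

Choose an integer $m$ so large that
$$g:=\frac{m^{\alpha_1}}{2\Theta}\ge(4m)^\alpha.$$
Then $g>1$ and $m^{2\alpha_1}/4=g^2\Theta^2>R\ge2$. Apply Lemma 5 with this $m$ and a number $\delta$ to be fixed in Section A.5. Call $i$ *small* if $|\zeta_i|\le R$, and *large* if $|\zeta_i|\ge g^2\Theta^2$.

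Let $0<\nu\le\nu_0$, and let $T\ge0$ be the least integer with $g^T\nu\ge\nu_0$. Then $g^T\nu\le g\nu_0$. Below, $C_1$ denotes constants that may change from line to line and depend only on the choices made before $\delta$. **They do not depend on $\delta$, $\ell$, $\nu$ or $T$.**

For $0\le k\le T$, *level* $k$ consists of $(4m)^k$ copies of $\{1,\dots,\ell\}$. The union $\mathcal I$ of the levels has size
$$|\mathcal I|\le2\ell(4m)^T\le2\ell\,(g\nu_0/\nu)^{1/\alpha}.\tag{8}$$
By Lemma 5, level $k+1$ has at least $\ell(4m)^k$ large indices. For each $k<T$ we can therefore match the small indices of level $k$ to distinct large indices of level $k+1$.

For each $k$, take the following cells with load $g^k\nu$:

- for a small index $i$ of level $k$ matched to $i'$, cell (c) with labels $(g^{-2}\zeta_{i'},\zeta_i)$;
- for a small index $i$ of level $k=T$, cell (b) with label $\zeta_i$;
- for every other unmatched index $i$ of level $k$, cell (a) with label $\zeta_i$.

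Scale the matrix $Z$ in each of these cells by $g^{-k}$, and call their indices *generation* $k$. An index of level $k$ belongs to generation $k$ or $k-1$. In either case it now has label $g^{-2k}\zeta_i$ and load $\nu$.

The direct sum is one cell $(S^0,Z)$ on $\mathbb C^{\mathcal I}\oplus\mathbb C^{\mathcal I}$, and $S^0$ is within $\eta$ of $\mathcal C_{\kappa_1}$. It is block diagonal by generations. Before scaling, all labels have modulus at most $m+2$ and all loads are at most $g\nu_0$. So the generation-$k$ blocks satisfy
$$\|A_k^{\pm1}\|+\|Q_k^{\pm1}\|\le C_1g^{\mp k},\qquad \nu+\|Z_k\|\le C_1g^{-k}.\tag{9}$$
Write
$$\{S^0,Z\}=\begin{pmatrix}0&L^0\\L^{0*}&D^0\end{pmatrix},\tag{10}$$
where $L^0Q$ is the diagonal matrix of labels.

We now replace the labels by $N$. Write $N=-\Gamma\Lambda\Gamma^{-1}$ with $\Lambda$ positive diagonal. Let $V$ and $G$ be block diagonal, equal to $(\Gamma\Gamma^*)^{-1}$ and $g^{-2k}\Gamma^{-*}\Lambda\Gamma^{-1}$ respectively on each copy in level $k$. Put
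$$U:=(Q^{-1}GQ^{-1})^{1/2},\qquad L:=-V^{-1}QU^2.\tag{11}$$
Then $LQ=-V^{-1}G$ equals $g^{-2k}N$ on each copy in level $k$. Hence $L-L^0$ is block diagonal by levels, and its level-$k$ block has norm at most $C_1\delta g^{-k}$.

The matrices $V$ and $U$ are positive definite and block diagonal by levels. By (9), the norms of $V^{\pm1}$ and $U^{\pm1}$ have a bound that depends on $N$ but not on $\nu$ or $T$.

### A.4 Generation-adapted norms and a right inverse

Let $X_{jk}$ be the block of $X$ between generations $j$ and $k$. For a nonnegative array, let $\langle\cdot\rangle$ denote its largest row or column sum. Define
$$\|X\|_{\mathrm a}:=\big\langle g^{|j-k|/2}\|X_{jk}\|\big\rangle,\qquad \|X\|_{\mathrm b}:=\big\langle g^{(j+k)/2}\|X_{jk}\|\big\rangle.$$
Schur's test and the triangle inequality in the exponents give
$$\|X\|\le\|X\|_{\mathrm a}\le\|X\|_{\mathrm b},\qquad \|XY\|_{\mathrm a}\le\|X\|_{\mathrm a}\|Y\|_{\mathrm a},\qquad \|XY\|_{\mathrm b},\|YX\|_{\mathrm b}\le\|X\|_{\mathrm a}\|Y\|_{\mathrm b}.\tag{12}$$
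If $X$ is block diagonal by levels, with blocks $X^{(k)}$, it couples only equal or adjacent generations. Hence
$$\|X\|_{\mathrm a}\le3\sqrt g\,\|X\|,\qquad \|X\|_{\mathrm b}\le3\max_kg^k\|X^{(k)}\|.\tag{13}$$
It follows that $\|L-L^0\|_{\mathrm b}\le C_1\delta$. We also have $\|S^0\|_{\mathrm a}\le C_1$. By (9), each of $Z$, $A$, $Q$, $D^0$ and $\nu I$ has $\mathrm b$-norm at most $C_1$.

**Lemma 7 (Absorbing a residual).** *There is a real-linear map $Y\mapsto(X(Y),D(Y))$ from Hermitian matrices to pairs of Hermitian matrices such that*
$$\{X(Y),Z\}=Y+\operatorname{diag}(0,D(Y)),\qquad \|X(Y)\|_{\mathrm a}+\|D(Y)\|_{\mathrm b}\le C_1\|Y\|_{\mathrm b}.$$

*Proof.* Fix $j\le k$, and suppose that $Y$ is supported on the blocks $(j,k)$ and $(k,j)$. It suffices to find $X$ with the same support and
$$\|X_{jk}\|\le C_1g^j\|Y_{jk}\|.\tag{14}$$
Indeed, $g^{(k-j)/2}g^j=g^{(j+k)/2}$, so adding the solutions for all pairs gives the bound on $\|X\|_{\mathrm a}$. Then (12) gives $\|D\|_{\mathrm b}\le2\|X\|_{\mathrm a}\|Z\|_{\mathrm b}+\|Y\|_{\mathrm b}$.

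*Distant generations.* The matrix $Z_j$ is within $\nu$ of $\begin{pmatrix}-A_j&Q_j\\Q_j&0\end{pmatrix}$. The latter has inverse
$$\begin{pmatrix}0&Q_j^{-1}\\Q_j^{-1}&Q_j^{-1}A_jQ_j^{-1}\end{pmatrix},$$
of norm at most $C_1g^j$. Also $\nu+\|Z_k\|\le C_1g^{-k}$. So there is $k_0\le C_1$ such that, for $k-j>k_0$, a Neumann series solves $Z_jX_{jk}+X_{jk}Z_k=Y_{jk}$ with the bound (14). Set $X_{kj}=X_{jk}^*$.

*Nearby generations.* Let $k-j\le k_0$, and restrict all matrices to generations $j$ and $k$. There $\tilde A:=A+\nu I$ and $Q$ have spectrum in $[g^{-j}/C_1,\ C_1g^{-j}]$. Let $(Y_{vv},Y_{vu})$ be the first block row of $Y$, and put
$$\Xi:=\int_0^\infty e^{-t\tilde A^{-1}}\big(Y_{vv}+\tilde A^{-1}Y_{vu}Q+QY_{vu}^*\tilde A^{-1}\big)e^{-t\tilde A^{-1}}\,dt.$$
Then $\{\tilde A^{-1},\Xi\}$ equals the matrix in parentheses, and $\|\Xi\|\le C_1g^{-j}\|Y\|$. Define
$$W:=\tilde A^{-1}(\Xi Q^{-1}-Y_{vu}),\qquad X:=\begin{pmatrix}0&W\\W^*&Q^{-1}\Xi Q^{-1}\end{pmatrix}.$$
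The first block row of $\{X,Z\}$ is
$$\big(WQ+QW^*,\ \ \Xi Q^{-1}-\tilde AW\big)=(Y_{vv},Y_{vu}).$$
The spectral bounds give (14). The support is preserved because $\tilde A$ and $Q$ are block diagonal by generations. ∎

### A.5 Nonlinear correction

**Proof of Theorem 2.** By Lemma 7 there is $\eta_1>0$, independent of $\delta$ and $\nu$, such that $\|Y\|_{\mathrm b}\le\eta_1$ implies $\|X(Y)\|_{\mathrm a}\le\eta$. Now fix $\delta$ so small that
$$\mathcal E:=\begin{pmatrix}0&L-L^0\\(L-L^0)^*&0\end{pmatrix}\quad\text{satisfies}\quad\|\mathcal E\|_{\mathrm b}\le\eta_1/2.$$
This also fixes $\ell$ and $N$.

Let $\tau>0$ be small, and set $\epsilon_0=\tau^5$. Every $\epsilon\le\epsilon_0$ can be written as $\epsilon=\tau^3\mu^2$ with $0<\mu\le\tau$. The symbols $O_{\mathrm a}$ and $O_{\mathrm b}$ denote bounds in the two norms that are uniform in $\tau$, $\mu$, $\nu$ and $Y$.

*Two candidate limits.* For Hermitian $Y$ with $\|Y\|_{\mathrm b}\le\eta_1$, put
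$$S:=S^0+X(Y)\in\mathcal C_\kappa,\qquad D':=D^0+D(Y),\qquad U':=\int_0^\infty e^{-tU}D'e^{-tU}\,dt.$$
Then $\{U,U'\}=D'$. By (13), the matrices $V^{\pm1}$ and $U^{\pm1}$ are $O_{\mathrm a}(1)$, and $\|e^{-tU}\|_{\mathrm a}$ decays exponentially at a uniform rate. Thus $U'=O_{\mathrm b}(1)$. We also have $S=O_{\mathrm a}(1)$, and the skew-Hermitian matrix
$$\Omega:=\begin{pmatrix}0&-V^{-1}Q\\QV^{-1}&0\end{pmatrix}$$
is $O_{\mathrm b}(1)$. With $V_+:=V+\tau(\nu I-A)$ and $U_+:=U+\tau U'$, define
$$h_-:=\operatorname{diag}(V,\mu U^{-1}),\qquad h_+:=e^{\tau\Omega}\operatorname{diag}(V_+,\mu U_+^{-1})\,e^{-\tau\Omega},\qquad H_\pm:=\tau h_\pm.$$
These are positive definite for small $\tau$. The rescaled inverses $P_\pm:=\mu h_\pm^{-1}$ are
$$P_-=\operatorname{diag}(\mu V^{-1},U),\qquad P_+=e^{\tau\Omega}\operatorname{diag}(\mu V_+^{-1},U_+)\,e^{-\tau\Omega}.$$

*Expansion.* By (12), Neumann series give $V_+^{-1}=V^{-1}+O_{\mathrm b}(\tau)$ and $U_+^{-1}=U^{-1}+O_{\mathrm b}(\tau)$. For any $X=O_{\mathrm a}(1)$, the exponential series gives
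$$e^{\tau\Omega}Xe^{-\tau\Omega}=X+\tau[\Omega,X]+O_{\mathrm b}(\tau^2).$$
In particular, $h_\pm$ and $P_\pm$ are $O_{\mathrm a}(1)$. Using (11),
$$[\Omega,\operatorname{diag}(V,0)]=\begin{pmatrix}0&Q\\Q&0\end{pmatrix},\qquad[\Omega,\operatorname{diag}(0,U^2)]=\begin{pmatrix}0&L\\L^*&0\end{pmatrix}.$$
Since $\mu\le\tau$, we obtain
$$h_+-h_-=\tau(Z+\nu I)+O_{\mathrm b}(\tau^2),\qquad P_+^2-P_-^2=\tau\begin{pmatrix}0&L\\L^*&D'\end{pmatrix}+O_{\mathrm b}(\tau^2).\tag{15}$$
Both $h_+^2-h_-^2$ and $P_+-P_-$ are $O_{\mathrm b}(\tau)$.

Multiplying out (4) gives the exact identity
$$\Psi_S(H_\pm)=I-\epsilon S^2+\tau\big(\{S,h_\pm\}-P_\pm^2\big)+\tau^2Sh_\pm^2S-\tau^2\mu\{S,P_\pm\}.\tag{16}$$
By (10) and Lemma 7,
$$\{S,Z\}-\begin{pmatrix}0&L\\L^*&D'\end{pmatrix}=Y-\mathcal E.$$
Subtracting the two cases of (16) and using (15) therefore gives
$$\Psi_S(H_+)-\Psi_S(H_-)=\tau^2\big(2\nu S+Y-\mathcal E+\mathcal R(Y)\big),$$
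where $\mathcal R(Y)=O_{\mathrm b}(\tau)$ is Hermitian and continuous in $Y$.

*Exact solution.* Take $\tau$ so small that $\|\mathcal R(Y)\|_{\mathrm b}\le\eta_1/2$. Then $Y\mapsto\mathcal E-\mathcal R(Y)$ maps the finite-dimensional ball $\|Y\|_{\mathrm b}\le\eta_1$ continuously into itself. By Brouwer's theorem it has a fixed point. At that point,
$$\Psi_S(H_+)=\Psi_S(H_-)+\gamma S,\qquad\gamma:=2\tau^2\nu.$$

By (16), $\Psi_S(H_\pm)=I+O(\tau)$ in operator norm. For small $\tau$, the matrices $K:=\Psi_S(H_-)^{1/2}$ and $K':=\Psi_S(H_+)^{1/2}$ therefore have spectrum in $[1/2,2]$. By (5), $\|K'-K\|\le\sqrt\kappa\,\gamma$. Since $\|Q\|\ge\|Q_0\|\ge1/C_1$, equation (15) gives
$$\|H_+-H_-\|\ge\tau^2\big(\|Q\|-O(\tau)\big)\ge\frac{\tau^2}{2C_1}.\tag{17}$$
Every restriction on $\tau$ was independent of $\mu$ and $\nu$. We can thus fix $\tau$ in terms of $(\kappa,\alpha)$ alone.

*Real matrices and dimension.* Given $\gamma\le2\tau^2\nu_0$, carry out the construction with $\nu=\gamma/(2\tau^2)$. Replace each matrix $X$ by
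$$\begin{pmatrix}\operatorname{Re}X&-\operatorname{Im}X\\\operatorname{Im}X&\operatorname{Re}X\end{pmatrix},$$
where real and imaginary parts are taken entrywise. This preserves sums, products, adjoints, positivity and operator norms. Let $\Sigma$ be the image of $S$.

By (8), the real dimension is $4|\mathcal I|\le(C/\gamma)^{1/\alpha}$. This is at most $r$ when $\gamma\ge Cr^{-\alpha}$. To reach dimension exactly $r$, add decoupled coordinates on which $(\Sigma,K,K')=(1,1,\sqrt{1+\gamma})$. Now (6) holds.

By Proposition 1, $H_-$ and $H_+$ are corresponding diagonal blocks of $B_\star^2$ and $B_\star'^2$, where primes refer to the data $(\Sigma,K')$. By (5), all the limits have bounded norm, and
$$\|H_+-H_-\|\le C\|B_\star'-B_\star\|,\qquad \|H_+-H_-\|^2\le\|F_\star'^\top F_\star'-F_\star^\top F_\star\|\le C\|F_\star'-F_\star\|.$$
Together with (17), these inequalities prove the theorem. ∎

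## B Proofs for the upper bound and sample complexity

### B.1 Stability in a Schatten norm

Caspers et al. (2014), sharpening Potapov and Sukochev (2011), proved the following. There is an absolute constant $C_0\ge1$ such that
$$\|f(X)-f(Y)\|_s\le c_s\|X-Y\|_s\tag{18}$$
holds with $c_s=C_0s$, for all $2\le s<\infty$, all Hermitian $X,Y$, and all $1$-Lipschitz $f:\mathbb R\to\mathbb R$.

For smooth $f$, the constant can be taken close to $1$ when $s$ is close to $2$. In an eigenbasis of $X$, the derivative of $X\mapsto f(X)$ is entrywise multiplication by the divided differences of $f$. This complex-linear map has norm at most $1$ for $\|\cdot\|_2$. Applying (18) to Hermitian and skew-Hermitian parts shows that it has norm at most $8C_0$ for $\|\cdot\|_4$. Complex interpolation and integration along a segment then give (18) with $c_s=(8C_0)^{2-4/s}$ for $2\le s\le4$.

Write $q=q(\kappa)<1$. We can therefore choose $s>2$ with $c_sq<1$. When $q<1/(4C_0)$, we choose $s=1/(2C_0q)$ and $c_s=C_0s$. Put $\beta(\kappa):=1/s$. Then $\beta(\kappa)<1/2$, and in all cases $\beta(\kappa)\le2C_0q\le C_0(\kappa-1)$.

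**Lemma 8 (Common covariance).** *There are $c,C>0$, depending only on $\kappa$, such that for every symmetric $S$ within $c$ of $\mathcal C_\kappa$ and all $K_1,K_2,\lambda,\epsilon$,*
$$\|F_\star(S,K_1)-F_\star(S,K_2)\|_s\le C\|K_1-K_2\|_s.$$

*Proof.* The map $\mathcal W$ applies the odd increasing function $w(t)=\lambda t/\sqrt{t^2+\epsilon}$ to singular values. Define $f$ by $f(t+w(t))=t-w(t)$. It is odd, smooth and $1$-Lipschitz. Call $\begin{pmatrix}0&X\\X^\top&0\end{pmatrix}$ the dilation of $X$. Then $f$ sends the dilation of $F+\mathcal W(F)$ to the dilation of $F-\mathcal W(F)$.

Let $F_i=F_\star(S,K_i)$, and put $G=(F_1-F_2)(I+S)$ and $Y=K_1-K_2$. By (3),
$$\mathcal W(F_1)-\mathcal W(F_2)=Y-(F_1-F_2)S.$$
So (18), applied to the dilations, gives
$$\|G-Y\|_s\le c_s\big\|G(I+S)^{-1}(I-S)+Y\big\|_s.$$
Fix $q'>q$ with $c_sq'<1$. For small $c$ we have $\|(I+S)^{-1}(I-S)\|\le q'$. Hence
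$$\|F_1-F_2\|_s\le\|G\|_s\le\frac{1+c_s}{1-c_sq'}\,\|Y\|_s.\qquad∎$$

### B.2 Reduction to the teacher rank

**Proof of Theorem 3.** Let $F=F_\star(\Sigma,K)=K(\Sigma+\lambda B_\star^{-2})^{-1}$. It has the same column space as $K$, rank at most $r$, and norm at most $\sqrt\kappa M$. Let $\Pi$ and $\Pi'$ be the orthogonal projections onto $\ker F^\top$ and $\ker F$. Then $\Pi K=0$, so $\|\Pi K'\Pi'\|\le\Delta$.

Let $F_0=\Pi F_0\Pi'$ be the limit for the compressed moments $(\Pi'S\Pi',\Pi K'\Pi')$ on these two subspaces. Take $F_0=0$ if either subspace is trivial. By (3) and (5),
$$F_0S\Pi'+\mathcal W(F_0)=\Pi K'\Pi',\qquad\|F_0\|+\|\mathcal W(F_0)\|\le C\Delta.$$

The matrices $F$ and $F_0$ have orthogonal row spaces and orthogonal column spaces. Hence $\mathcal W(F+F_0)=\mathcal W(F)+\mathcal W(F_0)$. By (3), $F+F_0=F_\star(S,K'')$ for
$$K'':=K+F(S-\Sigma)+F_0S+\mathcal W(F_0).$$
We have $\|K''-K'\|\le C\Delta$. Also $\Pi(K''-K')\Pi'=0$, so $K''-K'$ has rank at most $2r$. Lemma 8 now gives
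$$\|F_\star(S,K')-F\|\le\|F_0\|+C\|K''-K'\|_s\le Cr^{\beta(\kappa)}\Delta.$$
Both predictors have bounded norm by (5). Two applications of the square-root bound in (5) then give the estimate for $B_\star$. ∎

### B.3 Gaussian concentration

**Proof of Corollary 4.** Put $K=E\Sigma$ and $\gamma=\sigma^2p/n$. Conditioning on the inputs shows that
$$K_n=ES_n+\frac{\sigma}{\sqrt n}\,GS_n^{1/2},$$
where $G\in\mathbb R^{p\times d}$ has independent standard Gaussian entries. The matrix $E^\top G$ has the law of $(E^\top E)^{1/2}$ times a $d\times d$ standard Gaussian matrix.

For $k\ge d$, a $k\times d$ standard Gaussian matrix $G'$ satisfies $\|G'^\top G'-kI\|\le C\sqrt{kd}$ with probability at least $1-2e^{-d}$ (Vershynin, 2018, Theorem 4.6.1). Apply this with $k=n$, $k=p$ and $k=d$. With probability at least $1-6e^{-d}$,
$$\|S_n-\Sigma\|\le C\sqrt{d/n},\qquad\|G^\top G-pI\|\le C\sqrt{pd},\qquad\|E^\top G\|\le C\sqrt d.$$
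On this event, expanding the square and using $p\le n$ gives
$$\|K_n^\top K_n-K^\top K-\gamma\Sigma\|\le C\sqrt{d/n}.$$

Let $K_\gamma=(K^\top K+\gamma\Sigma)^{1/2}$. For $n\ge Cp$, both $K_n^\top K_n$ and $K_\gamma^2$ are at least $\lambda^2I/8$. So (5) gives $\|(K_n^\top K_n)^{1/2}-K_\gamma\|\le C\sqrt{d/n}$. Proposition 1 and Theorem 3 then yield
$$\|B_\star-B_\star(\Sigma,K_\gamma)\|\le Cd^{\beta(\kappa)}\sqrt{d/n}\le C\sqrt{p/n}.\tag{19}$$
The last step uses $\beta(\kappa)<1/2$ and $p\ge d^2$.

For part 1, (5) gives $\|K_\gamma-(K^\top K)^{1/2}\|\le C\gamma$. By Proposition 1 and Theorem 3, $\|B_\star(\Sigma,K_\gamma)-\bar B_\star\|\le Cd^{\beta(\kappa)}\gamma$. Adding (19) proves the claim.

For part 2, the range $Cp\le n\le cd^\alpha p$ places $\gamma$ in the range of Theorem 2 with $r=d$. Take $(\Sigma,K)$ from that theorem, append $p-d$ zero rows to $K$, and set $E=K\Sigma^{-1}$. This pair is admissible. By (6) and Proposition 1, the distance from $B_\star(\Sigma,K_\gamma)$ to $\bar B_\star$ is at least the separation constant of Theorem 2. The right-hand side of (19) is at most half of that constant once $n/p$ exceeds a large enough constant. ∎
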